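# Identifying Latent Mechanism Shifts with Few Measurements and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2024) showed that one can tell which of $d$ linearly mixed causal variables change their mechanism between environments, without learning the causal model. Their method unmixes all $d$ noise sources, so it needs at least $d$ measurements and non-Gaussian noise. We ask how many measurements are needed when only $s$ mechanisms change. With non-Gaussian noise and two environments, the generic answer is exactly $s+1$. With Gaussian noise, the object to recover is the span of the shifted directions, and two environments fail except in one trivial case. Our main result settles three Gaussian environments: for arbitrary DAGs, edge reversals included, we give a necessary and sufficient condition for generic identifiability that can be checked by maximum flow. For example, if the shifted nodes have distinct unshifted parents, exactly $2s$ measurements are needed, however large $d$ is. The proof gives an algorithm whose only input is the three covariance matrices.

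## 1 Introduction

Causal representation learning (CRL) tries to recover latent causal variables $Z\in\mathbb R^d$ from measurements $X=GZ\in\mathbb R^p$ taken in several environments. Often a smaller question matters more: which mechanisms changed? Chen et al. [1] showed that two environments answer it, even if the interventions add, delete or reverse edges.

Their proof still uses independent component analysis (ICA) to separate every noise source. To find three changed mechanisms among a thousand, it needs a thousand measurements and at most one Gaussian source. Must we pay for the mechanisms that did not change?

We need not. The shifted nodes act on $X$ through a subspace $V$ of dimension at most $s$, and every measurement orthogonal to $V$ keeps its distribution. The difficulty is that other measurements can keep their distribution by cancellation, which produces a rival explanation with equally few shifts. For Gaussian noise, rivals can persist on open sets of parameters. We determine exactly when this happens for two and three environments.

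**Contributions.**

1. **Non-Gaussian identifiability:** With two environments, $s+1$ measurements are necessary and sufficient to identify the shifted nodes. The noise laws need not be distinct (Theorem 3).
2. **Gaussian identifiability:** We characterize all triples of DAGs, shifted sets and values of $p>s$ for which $V$ is generically identifiable (Theorem 4). We also treat other numbers of environments (Theorem 5).
3. **Algorithm:** A deflation procedure recovers $V$ from three covariance matrices in all the identifiable cases, without knowing $s$, $d$ or the graphs (Section 4.2).

## 2 Related Work

**Causal representation learning.** Squires et al. [2] and Jin and Syrgkanis [3] recover linear latent models from order $d$ environments. Lee et al. [4] allow Gaussian noise and need $O(\log d)$ environments, with interventions that set their targets to zero. All three assume $p\ge d$. Leyes Carreno et al. [5] allow any $p\ge2$, with non-Gaussian noise and single-node interventions. Their recovery of the target is the precedent for the case $s=1$ of Theorem 3.

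**Direct estimation of mechanism shifts.** Wang et al. [6] estimate differences between Gaussian DAGs. Rothenhäusler et al. [7] use three covariance matrices when only the noise changes. Both observe the causal variables, whereas [1] treats latent ones. The count $s+1$ has a familiar analogue in array processing [8]. Our non-Gaussian result uses the following classical fact.

**Theorem 1** ([9, Theorem 10.3.1]). *Suppose that $F\epsilon$ and $F'\epsilon'$ have the same law, and that each of $\epsilon,\epsilon'$ has independent, nondegenerate, non-Gaussian components. Then every nonzero column of $F'$ is parallel to a column of $F$.*

To obtain this form, first merge parallel columns. The merged sources remain non-Gaussian by Cramér's theorem.

**Stationary subspace analysis.** The search for projections whose distribution does not change goes back to von Bünau et al. [10]. For unstructured covariances its identifiability is understood.

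**Theorem 2** (Debarre and Manivel [11, Theorem 2.1]; Király and Larsen [12, Theorem 2.3]). *Let $m\ge2$ and $q,s\ge1$.*

- *If $m(q+1)\le2s$, then $m$ generic quadratic forms on $\mathbb C^{q+s}$ vanish on a common $q$-dimensional subspace.*
- *If $m(q+1)>2s$, then $m$ forms chosen generically among those vanishing on a given $q$-dimensional subspace vanish together on no other.*

This is the closest earlier result to Theorem 4. However, covariances generated by DAGs need not be generic in this sense, and Section 5 gives graphs for which the resulting threshold is wrong. Our treatment of structured matrices is in the spirit of Murota [13]. Our algorithm is related to the Kipnis–Shamir method for finding a hidden half-dimensional zero subspace of quadratic forms [14], and to anti-triangular deflation of matrix pencils [15].

## 3 Problem Setting

In environment $k\in[K]$ we observe

$$X^{(k)}=GZ^{(k)},\qquad B^{(k)}Z^{(k)}=\epsilon,\qquad B^{(k)}=(\Omega^{(k)})^{-1/2}(I-A^{(k)}).$$

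Here $A^{(k)}_{ij}$ is the weight of the edge $j\to i$ in a DAG $\mathcal G_k$, and $\Omega^{(k)}$ is a positive diagonal matrix. The components of $\epsilon$ are independent, with mean zero and variance one. The DAGs need not share a topological order. In the *Gaussian regime* every component of $\epsilon$ is Gaussian, and in the *non-Gaussian regime* none is.

We take $p\le d$. The injective mixing of [1] becomes the case $p=d$ once redundant coordinates are dropped.

Node $i$ is *shifted* if row $i$ of $B^{(k)}$ depends on $k$. Let $S$ be the set of shifted nodes, $s=|S|\ge1$, and $U=[d]\setminus S$. Write $B_U$ for the shared rows, $F^{(k)}=G(B^{(k)})^{-1}$, and $\Sigma_k=\operatorname{Cov}(X^{(k)})$. Let $f_i$ be column $i$ of $F^{(1)}$.

**Assumption 1** (Free mechanisms). Fix the DAGs and $S$. The free parameters are $G$, one set of incoming weights and a variance for each node of $U$, and a separate such set in every environment for each node of $S$. *Generic* means outside a Lebesgue null set of these parameters.

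**Definition 1** (Shift space). The *shift space* is $V=\operatorname{span}\{f_i:i\in S\}=G\ker B_U$. We put $W=V^\perp$.

A subspace is *stationary* if all the $\Sigma_k$ restrict to the same quadratic form on it. The space $W$ is stationary: if $w\in W$, then $w^\top G=a^\top B_U$ for some $a$, so $w^\top X^{(k)}=a^\top\epsilon_U$. When $p=d$, $W$ is spanned by the rows of the unmixing matrix that the method of [1] declares unshifted.

**Definition 2** (Identifiability). An *explanation* is any model of the above form, in the same regime, that generates the same $K$ distributions. Its latent dimension, graphs and parameters are arbitrary. The shift space is *identifiable* if every explanation with at most $s$ shifted nodes has shift space $V$.

**Remark 1.** A bound on the number of shifts is unavoidable, since one can always append unmeasured shifted nodes. When $\dim V=s$, identifiability says that the sparsest explanations reveal both $s$ and $V$. Rival explanations are not required to be generic.

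## 4 Identifying Shifts from Few Measurements

**Theorem 3** (Non-Gaussian noise). *Let $K=2$ and $s<d$, with arbitrary DAGs.*

1. *If $p\ge s+1$, then generically every explanation with at most $s$ shifted nodes has the same shifted directions $\{\mathbb Rf_i:i\in S\}$.*
2. *If $p\le s$ and $i\in S$, then on a nonempty open set of parameters there is an explanation with the same noise and the same $F^{(1)},F^{(2)}$ that shifts at most $s$ nodes and does not shift $i$.*

For three Gaussian environments, the answer depends on the graphs. Let $R$ be the set of shifted nodes that have no unshifted ancestor in any environment. Delete $R$ from all three DAGs, and list the remaining mechanisms:

- each unshifted node has one mechanism, of color $0$;
- each shifted node has three mechanisms, of colors $1,2,3$, one for each environment.

A mechanism *touches* its own node and that node's parents in the corresponding DAG. For a set $\mathcal M$ of mechanisms, let $\nu_1(\mathcal M)$ count the nodes it touches. Let $\nu_2(\mathcal M)$ count the nodes it touches in at least two colors. The *Hall condition* is

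$$\nu_1(\mathcal M)+\nu_2(\mathcal M)\ge|\mathcal M|\qquad\text{for every }\mathcal M.$$

It holds *strictly* if, in addition, the inequality is strict whenever $\nu_2(\mathcal M)>0$. Finally, let $\delta\ge0$ be the maximum of $|\mathcal M|-\nu_1(\mathcal M)$ over sets that avoid color $0$ and use at most two colors.

**Theorem 4** (Three Gaussian environments). *Let $K=3$ and $s<p\le d$. The shift space is generically identifiable if and only if one of the following holds.*

- *(I) $R=\emptyset$, $p\ge2s$, the Hall condition holds, and $\delta\le1$.*
- *(II) $|R|\in\{1,2\}$, $p>2s-|R|$, the Hall condition holds strictly, and $\delta=0$.*

The Hall condition says that every mechanism can be assigned to a node it touches, so that each node receives at most two mechanisms, of different colors. This is a maximum-flow problem. The strict version allows the capacity of any one node to be lowered to one. The number $\delta$ comes from three bipartite matchings.

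**Corollary 1.** *Suppose there are distinct unshifted nodes $j(i)$, $i\in S$, such that each edge $j(i)\to i$ is present in at least two of the three DAGs. For $s<p\le d$, the shift space is generically identifiable if and only if $p\ge2s$.*

**Theorem 5** (Other numbers of Gaussian environments). *Let $s<p\le d$.*

1. *For $K=2$, the shift space is generically identifiable if and only if $S$ is a single node with no parents in either DAG.*
2. *For $K\ge s+2$, it is generically identifiable for all DAGs.*
3. *Let $K\ge3$. Suppose there are distinct unshifted nodes $j(i,k)$, for $i\in S$ and $2\le k\le K$, with $j(i,k)\to i$ in $\mathcal G_k$. Then it is generically identifiable if and only if $p\ge s+\lfloor 2s/(K-1)\rfloor$.*

Part 3 is a reduction to Theorem 2. It shows that extra environments lower the number of measurements from $2s$ to the non-Gaussian value $s+1$. All proofs are in Appendix B.

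### 4.1 Constructive identifiability

We now work in the Gaussian regime. Assume that $G$ has rank $p$ and $\dim V=s<p$, as holds generically, and put $q=p-s$.

**Proposition 1.** *The shift space is identifiable if and only if $W$ is the only stationary subspace of dimension at least $q$.*

Write $\omega_{ik}=\Omega^{(k)}_{ii}$ for $i\in S$. Solving the structural equations gives

$$Z^{(k)}_S=T_k\epsilon_U+\sum_{i\in S}\sqrt{\omega_{ik}}\,a_{ik}\epsilon_i .$$

Neither $T_k$ nor $a_{ik}$ depends on $\omega$. For each $k$, acyclicity makes $(a_{ik})_{i\in S}$ a basis of $\mathbb R^S$.

The map $z\mapsto(B_Uz,z_S)$ is invertible and does not depend on $k$. Hence $X=G_1\epsilon_U+G_2Z_S$, where $(G_1,G_2)$ is an invertible reparametrization of $G$ and $G_2$ has column space $V$. After a change of observed coordinates that depends only on $G_2$,

$$X=(P^\top\epsilon_U,\;Z_S+\Gamma\epsilon_U)\in\mathbb R^q\times\mathbb R^S .$$

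If $G$ is generic, so are $P$ and $\Gamma$. We write linear measurements as $x=(n,y)$, so that $W=\{y=0\}$.

A *contrast* is a nonzero $\lambda\in\mathbb C^K$ with $\sum_k\lambda_k=0$. Put $T_\lambda=\sum_k\lambda_kT_k$. Then

$$Q_\lambda:=\sum_k\lambda_k\Sigma_k=\begin{pmatrix}0&C_\lambda^\top\\ C_\lambda&D_\lambda\end{pmatrix},\qquad C_\lambda=T_\lambda P,\qquad D_\lambda=\sum_k\lambda_kD_k,\tag{1}$$

where

$$D_k=(T_k+\Gamma)(T_k+\Gamma)^\top+\sum_{i\in S}\omega_{ik}\,a_{ik}a_{ik}^\top.\tag{2}$$

Forms are extended to complex vectors bilinearly, without conjugation. Let $N_\lambda=\ker C_\lambda^\top\subseteq\mathbb C^S$ and $N_*=\bigcap_\lambda N_\lambda$. Call $\lambda$ *exceptional* if $N_\lambda\ne N_*$.

**Proposition 2.** *Let $K=3$ and fix all parameters except $\omega$. The shift space is identifiable for almost every $\omega$ if and only if*

- *(i) $\dim N_*\le2$;*
- *(ii) there are finitely many exceptional contrasts, up to scale;*
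- *(iii) $\dim N_\lambda=1$ for every exceptional $\lambda$.*

Here $G$ and the edge weights need not be generic. In particular, $G$ may select a subset of the causal variables. Theorem 4 translates (i)–(iii) into conditions on the graphs.

### 4.2 Algorithm

**Algorithm 1.** *Input:* $\Sigma_1,\Sigma_2,\Sigma_3$. Start with $\widehat W=0\subseteq\mathbb C^p$ and repeat the following steps.

- **Step 1:** Form $E=\{x:x^\top Q_\mu\widehat W=0\text{ for all }\mu\}/\widehat W$. Each $Q_\lambda$ induces a form on $E$. Stop if $E=0$.
- **Step 2:** Among the contrasts whose induced form is singular, choose one of largest rank. Take a nonzero $x\in E$ in its kernel.
- **Step 3:** If $x^\top\Sigma_kx$ is the same for all $k$, add $x$ to $\widehat W$. Otherwise stop.

*Output:* $\widehat W^\perp\cap\mathbb R^p$.

**Proposition 3.** *Under (i)–(iii), Algorithm 1 returns $V$ for almost every $\omega$.*

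There are at most $p$ rounds. Each uses linear algebra and the roots of one univariate polynomial of degree at most $p$.

**Remark 2.** The positive results in Theorems 4 and 5 use only covariance differences. They therefore hold for any noise law with finite variance. They also survive independent additive measurement error whose covariance is the same in all environments.

### 4.3 Environments with different targets

Suppose instead that environment $k\ge2$ redraws only the mechanisms in a set $S_k$, and shares the rest with environment 1. Let $S=\bigcup_kS_k$. In the non-Gaussian regime, Theorem 3 applies to each pair $(1,k)$. In the Gaussian regime, the sets can be read from ranks.

**Proposition 4.** *Let $p\ge2s$. Suppose there are distinct nodes $j(i)\notin S$ with $j(i)\to i$ in $\mathcal G_k$ whenever $i\in S_k$. Generically, for every nonempty $I\subseteq\{2,\dots,K\}$,*

$$\Big|\bigcup_{k\in I}S_k\Big|=\tfrac12\max\{\operatorname{rank}Q_\lambda:\operatorname{supp}\lambda\subseteq\{1\}\cup I\},$$

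*and no explanation shifts fewer nodes among these environments. These numbers determine $(S_k)_k$ up to a common relabeling of the nodes.*

## 5 Examples

**Why a third environment helps.** Let $X=Z$, with $Z_1=\epsilon_1$ and $Z_2=\beta Z_1+\epsilon_2$. For $\beta=0$ and $\beta=1$, the measurement $X_1-2X_2$ has variance $5$. It is therefore as good a candidate for the unshifted node as $X_1$. For $\beta=2$ its variance is $13$, and only $X_1$ remains.

**A shared parent.** Let an unshifted root be the only parent of two shifted nodes in all three DAGs. These three nodes have seven mechanisms, while $\nu_1+\nu_2=6$. Identifiability fails for every $p$, whatever the rest of the model is.

**A shifted parent.** Let all three DAGs have the edges $1\to3$, $2\to3$ and $3\to4$, with $S=\{3,4\}$. Node 4 has no unshifted parent. Nevertheless the Hall condition holds and $\delta=0$, so $p=4$ suffices.

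**Hard interventions.** Let $1\to3$ and $2\to4$, with $S=\{3,4\}$ and $p=4$. If both edges are cut in one environment, Corollary 1 gives identifiability. If both are cut in two environments, then $\delta=2$ and generic identifiability fails, although $p$ meets the threshold of Theorem 2.

## 6 Concluding Remarks

The number of measurements needed to locate mechanism shifts is governed by the number of shifts. Non-Gaussian noise requires $s+1$ measurements in two environments. For the graphs in case (I) of Theorem 4, Gaussian noise requires $2s$ measurements in three. A graphical characterization for $4\le K\le s+1$ remains open.

## Appendix A: Limitations

The results concern population distributions. Algorithm 1 is stated in exact arithmetic, and we give no finite-sample rates or simulations. In the Gaussian regime we recover the span of the shifted directions. The proof of Proposition 1 shows that the individual directions cannot be recovered when $s\ge2$.

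## Appendix B: Detailed Proofs

The *corank* of a matrix is its number of rows minus its rank. A *rival* is a real stationary subspace $W'\ne W$ of dimension at least $q$.

### B.1 Proof of Theorem 3

*Part 1.* Generically, any $s+1$ columns of $F^{(1)}$ are independent. Let $J\subseteq[d]$ satisfy $|J|\le s$ and $J\ne S$. Pick $i\in S\setminus J$ and a vector $w$ with $w\perp f_j$ for $j\in J$ and $w^\top f_i\ne0$. This choice depends only on $F^{(1)}$.

The columns of $F^{(2)}$ indexed by $S$ also span $V$, and $w\notin V^\perp$. Hence $w^\top\Sigma_2w$ is a nonconstant affine function of the shifted variances in environment 2. Generically it differs from $w^\top\Sigma_1w$. There are finitely many $J$, so generically none of the spaces $\{f_j:j\in J\}^\perp$ is stationary.

By Theorem 1, the nonzero shifted columns of an explanation with at most $s$ shifted nodes have directions $\{\mathbb Rf_j:j\in J\}$ for some $|J|\le s$. Their orthogonal complement is stationary, so $J=S$.

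*Part 2.* Choose $J\not\ni i$ with $|J|=p$. Take $G$ near a matrix whose columns in $J$ are independent, all weights near $0$, and all variances near $1$. Then $(F^{(1)}_J)^{-1}F^{(2)}_J$ is near $I$. It therefore factors as $L_1L_2$, with $L_1$ lower triangular, $L_2$ upper triangular, and both diagonals positive. Define

$$Z'_{J^c}=\epsilon_{J^c},\qquad Z'_J=(F^{(1)}_JL_1)^{-1}X.$$

Up to linear terms in $Z'_{J^c}$, the vector $Z'_J$ equals $L_1^{-1}\epsilon_J$ in environment 1 and $L_2\epsilon_J$ in environment 2. Both systems are acyclic, the mixing $X=F^{(1)}_JL_1Z'_J$ is shared, and only nodes of $J$ shift. ∎

### B.2 Proof of Proposition 1

An explanation with at most $s$ shifted nodes and shift space $V'\ne V$ gives the rival $V'^\perp$.

Conversely, let $W'$ be a rival. Extend a basis of $W'$ to a basis $w_1,\dots,w_p$ of $\mathbb R^p$, and set $Z'_j=w_j^\top X$. In each environment, regress each $Z'_j$ on its predecessors. This gives a Gaussian explanation whose first $\dim W'$ mechanisms are unshifted. It has at most $s$ shifted nodes, and its shift space is orthogonal to $W'$. Since $W'\not\subseteq W$, that shift space is not $V$. ∎

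Applied to $W'=W$, this construction lets the direction of the last node be any line in $V$. This justifies the claim in Appendix A.

### B.3 Proof of Proposition 2

**Lemma 1** (Exchange). *Let $y$ be real. Suppose that the vectors $C_\mu^\top y$, over real contrasts $\mu$, span a line $\mathbb Rc$, and that $y^\top D_\mu y=0$ whenever $C_\mu^\top y=0$. Then there is a rival.*

*Proof.* Write $C_\mu^\top y=\ell(\mu)c$. The linear function $\mu\mapsto y^\top D_\mu y$ vanishes on $\ker\ell$, so it equals $\gamma\ell$ for some $\gamma$. Choose $n$ with $2c^\top n=-\gamma$. By (1), the space $\mathbb R(n,y)\oplus\{(n',0):c^\top n'=0\}$ is stationary, and it has dimension $q$. ∎

**Sufficiency.** Assume (i)–(iii). For almost every $\omega$, one of two statements holds.

- **(A)** $N_*=0$, and $y^\top D_\lambda y\ne0$ for every $\lambda$ and every nonzero $y\in N_\lambda$.
- **(B)** $N_\lambda=N_*\neq0$ for every $\lambda$, and no nonzero $y\in N_*$ satisfies $y^\top D_1y=y^\top D_2y=y^\top D_3y$.

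Indeed, if $N_*=0$, there are finitely many pairs $(\lambda,y)$ to check, up to scale. For each of them, $y^\top D_\lambda y$ is a nonconstant affine function of $\omega$ by (2).

If $N_*\ne0$, then (iii) excludes exceptional contrasts. Generically $D_1-D_2$ is a nonzero form on $N_*$, so by (i) it vanishes on at most two lines. These lines do not depend on the variances of environment 3. Generically, $D_1-D_3$ vanishes on neither of them.

By (1), either statement implies the following:

$$\text{if }x=(n,y)\text{ has }x^\top Q_\mu x=0\text{ for all }\mu,\text{ and }y\in N_\lambda\text{ for some }\lambda,\text{ then }y=0.\tag{3}$$

Suppose $W'$ is a rival. Its projection $Y$ to the $y$-coordinates has dimension $r\ge1$, and $\dim(W'\cap W)\ge q-r$. Stationarity gives $y^\top C_\lambda n'=0$ for $y\in Y$ and $(n',0)\in W'\cap W$. So all the $C_\lambda^\top$ map $Y$ into one space of dimension at most $r$.

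Contrasts depend on two parameters, and every binary form of positive degree has a complex root. Hence some $C_\lambda^\top$ kills a nonzero $y\in Y_{\mathbb C}$. Lifting $y$ to $W'_{\mathbb C}$ contradicts (3).

**Necessity.** In each case we find a rival for a set of $\omega$ of positive measure.

*Case 1: (i) fails.* For each $k$, the $a_{ik}^\top$ span the dual of $N_*$. So we can choose $i_1,i_2,i_3$ and a real three-dimensional subspace of $N_*$ on which $y_k=a_{i_kk}^\top y$ are coordinates. Set the three variances $\omega_{i_kk}$ equal to $t$. Then $y^\top D_ky/t\to y_k^2$ as $t\to\infty$.

The system $y_1^2=y_2^2=y_3^2$ has a solution at $(1,1,1)$ with surjective derivative. By the implicit function theorem, for large $t$ and all nearby $\omega$, some real $y\neq0$ in $N_*$ makes the three values $y^\top D_ky$ equal. Then $W+\mathbb R(0,y)$ is a rival.

*Case 2: (ii) fails.* Restrict $C_\lambda^\top$ to a complement of $N_*$ defined over $\mathbb R$. It has a kernel for infinitely many directions $\lambda$, and hence for all. It therefore has a nonzero kernel vector $y(\lambda)$ whose entries are real binary forms of a common degree. After dividing by their greatest common divisor, $y(\lambda)$ never vanishes.

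The function $y(\lambda)^\top D_\lambda y(\lambda)$ is odd, so it vanishes at some real contrast $\lambda$. Since $y(\lambda)\in N_\lambda\setminus N_*$, Lemma 1 gives a rival for every $\omega$.

In the remaining cases, (ii) holds and (iii) fails. Fix $\lambda$ and a plane $\Pi\subseteq N_\lambda$ with $\Pi\not\subseteq N_*$.

*Case 3: $\lambda$ is real up to scale.* Take $\lambda$ and $\Pi$ real, with $\lambda_k>0>\lambda_l$. Choose $a_{ik}^\top$ and $a_{jl}^\top$ independent on $\Pi$. When $\omega_{ik}$ and $\omega_{jl}$ are large, $D_\lambda$ is indefinite on $\Pi$. It then vanishes on two real lines, one of which lies outside $N_*$. Lemma 1 applies.

*Case 4: $\lambda$ and $\bar\lambda$ are independent.* By (2), the determinant of $D_\lambda$ on $\Pi$ is a nonzero polynomial in $\omega$. So generically $D_\lambda$ vanishes on two distinct complex lines of $\Pi$. Choose $y\in\Pi\setminus N_*$ with $y^\top D_\lambda y=0$, and put $c=C_{\bar\lambda}^\top y\ne0$. Then $C_\lambda^\top\bar y=\bar c$ and $C_{\bar\lambda}^\top\bar y=0$.

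If $\bar c=\gamma c$, then $\alpha\gamma y-\beta\bar y\in N_{\alpha\lambda+\beta\bar\lambda}\setminus N_*$ for every $(\alpha,\beta)\ne0$, contradicting (ii). Hence $c$ and $\bar c$ are independent, and we can solve

$$2c^\top n=-y^\top D_{\bar\lambda}y,\qquad \bar c^\top n=-\bar y^\top D_\lambda y.$$

For $x=(n,y)$, this gives $x^\top Q_\lambda x=x^\top Q_{\bar\lambda}x=\bar x^\top Q_\lambda x=0$. Together with the conjugate equations, these show that all contrasts vanish on

$$\mathbb Cx\oplus\mathbb C\bar x\oplus\{(n',0):c^\top n'=\bar c^\top n'=0\}.$$

The sum is direct because $C_\lambda^\top$ kills $y$ but not $\bar y$. The space has dimension $q$ and is closed under conjugation, so its real points form a rival. ∎

### B.4 Proof of Proposition 3

Assume (A) or (B), and suppose inductively that $\widehat W\subseteq W_{\mathbb C}$. Then

$$E=(W_{\mathbb C}/\widehat W)\oplus Y,\qquad Y=\{y:y^\top C_\mu n=0\text{ for all }\mu\text{ and }(n,0)\in\widehat W\}.$$

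If $E\ne0$, some contrast is singular on $E$, so Step 2 is possible. Its vector $x=(n,y)$ is $Q_\lambda$-orthogonal to $W$, so $y\in N_\lambda$. If Step 3 accepts $x$, then $y=0$ by (3). Thus $\widehat W$ stays inside $W_{\mathbb C}$.

It remains to show that $x$ is accepted whenever $\widehat W\ne W_{\mathbb C}$. Under (A), $0=x^\top Q_\lambda x=y^\top D_\lambda y$ forces $y=0$, so $x$ is accepted.

Under (B), the pairing $C_\mu$ between $Y/N_*$ and the nonzero space $W_{\mathbb C}/\widehat W$ has no left kernel for any $\mu$. A nonempty square pencil is singular somewhere, so the second space has larger dimension. Hence every $Q_\mu$ is singular on $E$, and the chosen $Q_\lambda$ has the largest rank of all contrasts. If $x^\top Q_\mu x\ne0$, then $Q_\lambda+tQ_\mu$ would have larger rank for small $t\neq 0$. So $x$ is accepted. ∎

### B.5 Proofs of Theorem 4 and Corollary 1

No directed path from $U$ meets $R$. So the rows of $T_\lambda$ indexed by $R$ vanish, and the other rows form the corresponding matrix $T^\circ_\lambda$ of the DAGs with $R$ deleted.

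**Lemma 2.** *For generic mechanisms, the following hold.*

- *(a) The largest corank among the three matrices $T^\circ_k-T^\circ_l$ is $\delta$.*
- *(b) Some $T^\circ_\lambda$ has corank $0$ if and only if the Hall condition holds. In that case, the corank is at most $1$ at every $\lambda$ with no zero entry.*
- *(c) Every $T^\circ_\lambda$ has corank $0$ if and only if $\delta=0$ and the Hall condition holds strictly.*

*Proof.* Work in the DAGs with $R$ deleted and drop the superscript. Let $b_m$ be the row of $B^{(k)}$ belonging to mechanism $m$. The entries of these rows on touched nodes are free parameters, ranging over an open set. We count dimensions over $\mathbb C$, since a proper algebraic subset meets the real parameters in a null set.

For $n\in\mathbb C^U$, let $z_k$ solve $B_Uz_k=n$ and $B^{(k)}_Sz_k=0$. Then $(z_k)_S=T_kn$. Since $z\mapsto(B_Uz,z_S)$ is injective,

$$T_\lambda n=0\iff\textstyle\sum_k\lambda_kz_k=0.\tag{4}$$

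(a) By (4), $\ker(T_k-T_l)$ is isomorphic to the kernel of the matrix obtained by stacking $B^{(k)}_S$ and $B^{(l)}_S$. Counting rows and columns shows that the two coranks agree. The stacked matrix has independent generic entries on its support. By the deficiency form of Hall's theorem, its corank is the maximum of $|\mathcal M|-\nu_1(\mathcal M)$ over sets with colors in $\{k,l\}$.

(b) A contrast with a zero entry is proportional to some $e_k-e_l$. For any other contrast, put $t=(0,1,\tau)$ with $\tau=-\lambda_2/\lambda_3\notin\{0,1\}$. Then (4) holds exactly when $z_k=z+t_kz'$ for some $z,z'$. So $\ker T_\lambda$ is isomorphic to the solution space of

$$B_Uz'=0,\qquad B^{(k)}_S(z+t_kz')=0\quad(k=1,2,3).\tag{5}$$

The matrix $\mathcal B_\tau$ of (5) has $|U|+3s$ rows and $2|U|+2s$ columns, so it has the same corank as $T_\lambda$.

For a mechanism $m$ of color $c$, the row of $\mathcal B_\tau$ is $b_m\otimes v_c$, where $v_0=(0,1)$ and $v_k=(1,t_k)$. This row is a generic vector of the space $\mathcal S_m=\operatorname{span}\{e_j\otimes v_c:m\text{ touches }j\}$. Any two of the $v_c$ are independent, so

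$$\dim\sum_{m\in\mathcal M}\mathcal S_m=\nu_1(\mathcal M)+\nu_2(\mathcal M).\tag{6}$$

Rado's theorem [16] says that subspaces have linearly independent representatives if and only if any $r$ of them span at least $r$ dimensions. This proves the first claim.

Now assume the Hall condition and fix $\tau$. Some maximal minor $g$ of $\mathcal B_\tau$ is a nonzero polynomial in the entries of the $b_m$. It has degree at most one in each entry, so it is squarefree. Wherever the corank is at least $2$, both $g$ and its gradient vanish. For a squarefree polynomial, this happens in codimension at least $2$. Letting $\tau$ vary leaves a set of parameters of codimension at least $1$, which proves the second claim.

(c) Assume $\delta=0$ and the strict condition. By (a), we need only exclude a linear dependence among the rows of $\mathcal B_\tau$. Let $\mathcal M$ be the support of such a dependence.

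If $\nu_2(\mathcal M)=0$, different colors involve disjoint nodes. We would then get a dependence among the rows of an invertible $B^{(k)}$, which is impossible.

Otherwise, fix $\tau$ and the coefficients. By (6), the dependence imposes at least $|\mathcal M|+1$ independent linear conditions on the parameters. But $\tau$ and the coefficients, taken up to scale, vary in only $|\mathcal M|$ dimensions. So generic parameters admit no dependence.

Conversely, suppose every $T_\lambda$ has corank $0$. Then $\delta=0$ and the Hall condition holds. Suppose that equality holds for a set $\mathcal M$ that touches a node $j$ in two colors. For every $\tau\notin\{0,1\}$, the rows in $\mathcal M$ are independent. By (6) they span $\sum_{\mathcal M}\mathcal S_m$, which contains $e_j\otimes\mathbb C^2$. Hence every $n\in\ker T_\lambda$ has $(z_k)_j=0$ for all $k$.

Node $j$ is unshifted or has an unshifted ancestor in some environment. So, generically, one of these three equations on $n$ is nontrivial. All these kernels therefore lie in one hyperplane.

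However, by Kronecker's canonical form, a pencil that has full row rank everywhere is a direct sum of bidiagonal $r\times(r+1)$ blocks with $r\ge0$. In an affine parameter $\xi$, the kernel of such a block is spanned by $(1,\xi,\dots,\xi^r)$. The kernels at infinitely many directions thus span the whole space, a contradiction. ∎

*Proof of Theorem 4, sufficiency.* Let $s^\circ=s-|R|$. If $T^\circ_\lambda$ has corank $0$, then $P\mapsto T^\circ_\lambda P$ is onto. For $q\ge s^\circ$, the matrices $P$ for which the product has corank at least $c$ therefore form a set that is empty or has codimension $c(q-s^\circ+c)$. The directions $\lambda$ form a curve. So whenever this codimension exceeds $1$, a generic $P$ avoids all these sets at once.

In case (I), $q\ge s$ and we take $c=2$. By Lemma 2, $T_\lambda$ has positive corank in only finitely many directions. There its corank is $1$, and a generic $P$ preserves this. Thus $C_\lambda$ has corank at most $1$ everywhere, and corank $0$ in all but finitely many directions.

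In case (II), $q>s^\circ$ and we take $c=1$. Lemma 2 then gives $N_\lambda=\mathbb C^R$ for every $\lambda$. In both cases Proposition 2 applies.

*Necessity.* By Fubini's theorem, (i)–(iii) hold for almost all values of the parameters other than $\omega$. The dimension of $N_*$ is generically constant.

If $N_*=0$, then $R=\emptyset$. Some $C_\lambda$ has corank $0$, and all have corank at most $1$. So $q\ge s$, and the same corank bounds hold for $T_\lambda$. Lemma 2 gives (I).

If $N_*\ne0$, then $N_\lambda=N_*$ for every $\lambda$ by (iii). We claim that $N_*=\mathbb C^R$. Fix generic values of everything except the weights $\theta$ into shifted nodes in environment 3. The space $N_{e_1-e_2}$ does not depend on $\theta$, and it equals $N_*$ for almost every $\theta$. So each $y$ in it satisfies $y^\top T_3P=y^\top T_1P$ identically in $\theta$. At $\theta=0$ we have $T_3=0$. Hence $y^\top T_3P\equiv0$.

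Suppose some node in the support of $y$ has an unshifted ancestor in $\mathcal G_3$. Let $i$ be the last such node in a topological order of $\mathcal G_3$. Row $i$ of $T_3P$ is a nonzero polynomial in $\theta$. Setting the weights into $i$ to zero kills this row and changes no other term of $y^\top T_3P$. This contradicts $y^\top T_3P\equiv0$. The same argument applies to environments 1 and 2, so $y$ is supported on $R$. This proves the claim.

Now (i) gives $|R|\in\{1,2\}$. Moreover, $T^\circ_\lambda P$ has corank $0$ for every $\lambda$. This forces $q>s^\circ$, and every $T^\circ_\lambda$ has corank $0$. Lemma 2(c) gives (II). ∎

*Proof of Corollary 1.* Here $R=\emptyset$. Set all weights to zero except those of the edges $j(i)\to i$. Each of these edges is present in at least one of any two environments, so every $T_k-T_l$ can be given corank $0$. This then holds generically. By Lemma 2, $\delta=0$ and the Hall condition holds. ∎

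### B.6 Proof of Theorem 5

*Part 1.* Up to scale there is one contrast, with blocks $C$ and $D$. If some shifted node has an unshifted ancestor in either DAG, then generically $C\ne0$. Lemma 1 then applies to any $y$ with $C^\top y\ne0$.

Otherwise $C=0$. If $s\ge2$, then $D$ is indefinite on an open set of variances, as in Case 3 above. A nonzero real $y$ with $y^\top Dy=0$ gives the rival $W+\mathbb R(0,y)$. If $s=1$, then generically $D\ne0$, and every stationary vector lies in $W$.

*Part 2.* Fix everything except the shifted variances in environments $2,\dots,K$. For complex $x=(n,y)$ with $y\ne0$, the equation $x^\top\Sigma_kx=x^\top\Sigma_1x$ is a nontrivial affine condition on the variances of environment $k$. These $K-1$ conditions involve disjoint variables. So for generic variances, the solutions $x$ with $y\ne0$ form a set of dimension at most $p-(K-1)<q$. This set cannot contain the part of a complexified rival outside $W_{\mathbb C}$.

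*Part 3.* Let $m=K-1$. The stated bound is equivalent to $m(q+1)>2s$. Let $\mathcal L$ be the space of $m$-tuples of real quadratic forms vanishing on $W$. Let $\Psi$ send the mechanisms and $(P,\Gamma)$ to $(\Sigma_k-\Sigma_1)_{k\ge2}\in\mathcal L$.

Give each edge $j(i,k)\to i$ weight $1$ in environment $k$. Set all other weights to $0$ and all variances to $1$. Then $T_1=0$, and $T_2,\dots,T_K$ select disjoint sets of coordinates. The blocks of $\Sigma_k-\Sigma_1$ are

$$T_kP\qquad\text{and}\qquad T_k\Gamma^\top+\Gamma T_k^\top+I,$$

which can be prescribed arbitrarily and simultaneously. So the analytic map $\Psi$ is onto, and hence is a submersion almost everywhere. Preimages of null sets are therefore null. If $m(q+1)>2s$, Theorem 2 gives generic identifiability.

Suppose instead that $m(q+1)\le2s$. Consider pairs consisting of a $q$-dimensional subspace $W'$ and an $m$-tuple of forms vanishing on it. They form a vector bundle over the complex Grassmannian, and by Theorem 2 this bundle dominates the space of tuples. By generic smoothness, at a generic pair the equations "all forms vanish on $W'$" have surjective derivative with respect to $W'$. By $GL_p$-symmetry, this holds at any fixed $W'$ for a generic tuple vanishing on it. The derivative depends only on the induced pairings between $W'$ and $\mathbb C^p/W'$.

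Since $m\ge2$, we have $q\le s$. So we can choose a real $W'$ with $W'\cap W=0$. Requiring the forms to vanish also on $W$ places no constraint on these pairings. Hence some real tuple in $\mathcal L$ vanishes on $W'$ with surjective derivative. By the implicit function theorem, every nearby tuple vanishes on a real subspace near $W'$. The preimage of this neighborhood under $\Psi$ is a nonempty open set of parameters with a rival. ∎

### B.7 Proof of Proposition 4

A form that vanishes on a subspace of codimension $r$ has rank at most $2r$. So every explanation, including the true one, shifts at least $\frac12\operatorname{rank}Q_\lambda$ nodes among the environments in $\operatorname{supp}\lambda$.

For equality, apply (1) to the environments $\{1\}\cup I$, whose shifted set is $S_I=\bigcup_{k\in I}S_k$. Give $j(i)\to i$ weight $1$ in the environments with $i\in S_k$, and set all other weights to $0$. Take $\lambda_k=1$ for $k\in I$ and $\lambda_1=-|I|$. Then $T_\lambda$ has rank $|S_I|$. Since $p-|S_I|\ge|S_I|$, so does $C_\lambda$ for generic $P$. Thus $Q_\lambda$ has rank $2|S_I|$ at this parameter, and therefore generically. Finally, inclusion–exclusion recovers the size of every cell in the Venn diagram of the sets $S_k$. ∎
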